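\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode,float}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Reaching Equilibrium Without Price Dispersion in a Regenerative Commons: Optimal Lagrangian Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A price on depletion can hold self-interested harvesters to a shared budget, but a moving price may let them profit by shifting their use of that budget between epochs. The constrained Nash certificate of Tupayachi, Li and Das therefore contains a price-dispersion term that need not vanish. We remove this term by storing and replaying solutions of the same unconstrained Lagrangian games. Given one solution that meets the budget, we obtain a priori guarantees for arbitrary general-sum games and arbitrary equilibrium selection. Beyond the solver's own error, the error after $M$ epochs is $O(1/M)$ when expected costs can be computed, $O(M^{-1/3})$ with sampled costs and a known horizon, and $O(1/(\ln M\,\ln\ln M\cdots))$ with sampled costs and no horizon. All three orders are optimal. The two sampled-cost lower bounds hold for every algorithm, even under a uniform unilateral Slater condition. We also show that price adjustment without replay can leave a constant error. The upper bounds cover the Gordon--Schaefer fishery, where unilateral Slater fails.
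\end{abstract}

\section{Introduction}\label{sec:introduction}

The regulator of a shared renewable stock has two aims. Depletion should stay within a budget, and no harvester should prefer a different plan that also respects the budget. A price on depletion is a natural tool for both, because at a fixed price the harvesters face an ordinary unconstrained game. We ask whether solutions of these games suffice to achieve both aims, and how many episodes this takes.

Our starting point is the framework of \citet{tld2026}. It executes one Lagrangian equilibrium per epoch and then moves the price in proportion to the budget excess. Its main theorem bounds the gain from a deviation that meets the budget on average over epochs. The bound contains the dispersion of the realized prices, and the theorem leaves open whether this dispersion, or the budget excess, tends to zero. We show that the difficulty lies in the method as well as in its analysis. Any procedure that only posts prices and executes fresh equilibria can be left with a constant error.

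We instead keep the equilibria already computed and replay them. Suppose two nearby prices have equilibria on opposite sides of the budget. Alternating between the two spends the budget almost exactly, and leaves almost no price difference to exploit. Finding such a pair requires neither monotonicity nor continuity of equilibria in the price. It requires only one Lagrangian equilibrium that meets the budget, which we call an \emph{anchor}.

Our theory determines the best rates when every executed epoch counts, including those spent learning. If expected costs can be computed, every prefix of our sequence is exactly feasible, and the deviation gain exceeds the solver error by $O(1/M)$. If costs are only sampled, the optimal order is $M^{-1/3}$, which is slower than the order $M^{-1/2}$ available for a cooperative team. If the horizon is also unknown, the optimal order is $1/(\ln M\,\ln\ln M\cdots)$. In that case convergence is still possible, but no polynomial rate holds uniformly over games.

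In the fishery, one harvester cannot protect the stock against the other, so the unilateral Slater condition used in earlier work fails. We prove that joint abstention is nevertheless an exact equilibrium at an explicit finite price. It is thus an anchor for every positive budget, and our upper bounds apply to this commons whenever its unconstrained games can be solved.

\subsection{Earlier work and position}\label{sec:related}

Games with a shared constraint and common multipliers go back to \citet{rosen1965}, and constrained Markov games to \citet{altman2000}. Finite-time equilibrium guarantees are available under additional structure, such as zero-sum payoffs \citep{ding2023} or a potential \citep{jordan2024,jordan2025}. We impose no such structure. In exchange, we assume a solver for unconstrained games.

The nearest results are those of \citet{das2025} and \citet{tld2026}. The former introduced sequences of Lagrangian equilibria for time-average games under uniform unilateral Slater. The latter introduced the criterion studied here and the decomposition of a deviation around a reference price, which we reuse. Appendix~\ref{app:source} gives a precise comparison.

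Several ingredients have precedents. Mixing two Lagrangian solutions at a critical price is due to \citet{beutler1985} for a single controller, and \citet{jalota2023} obtain constant regret by bisecting a market price under monotone supply. Noisy bisection is studied by \citet{karp2007} and, with sequential sign tests, by \citet{yu2025}. These search results assume monotonicity or a single sign change. Our nested intervals of approximate zeros follow an idea from computable analysis \citep{brattka2019}.

For the lower bounds, we use the observation that a penalty need not change the offending rate in an inspection game \citep{tsebelis1989}. The exponent $1/3$ reflects an exploration tradeoff familiar from partial monitoring \citep{cesa2006}, and products of iterated logarithms are familiar from integer coding \citep{elias1975}. The two-phase adversary in Proposition~\ref{prop:replay}(b) adapts that of \citet{mannor2009}. To our knowledge, the resulting rates for constrained Nash sequences are new.

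\section{The Priced Commons and Its Solution Concepts}\label{sec:formulation}

Each of $n$ players has a class $\mathcal P_i$ of within-episode policies. A profile $\pi\in\prod_i\mathcal P_i$ has bounded expected rewards $J_i(\pi)$ and expected cost $C(\pi)\in[0,1]$. The budget is $\varepsilon\in(0,1)$, and $g=C-\varepsilon$ is the excess. The environment resets after each epoch. Our general results use nothing else about the game.

The motivating example is the fishery of \citet{tld2026}. The stock starts at $B_0=K$. At step $t<H$, the players' efforts produce a total catch $Y_t\in[0,B_t]$, which is zero if all abstain. Then
\begin{equation}\label{eq:stock}
B_{t+1}=B'_t+rB'_t(1-B'_t/K),\qquad B'_t=B_t-Y_t,\qquad 0\le r<1.
\end{equation}
Here $J_i$ is player $i$'s expected catch, discounted by $\gamma\in[0,1]$, and $C=\E[1-B_H/K]$.

\begin{definition}[Average-epoch constrained Nash profile; \citealp{tld2026}]\label{def:nash}
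The sequence $\Pi_M=(\pi^0,\ldots,\pi^{M-1})$ is an \emph{$(\alpha,\delta')$-profile} if $M^{-1}\sum_{k<M}g(\pi^k)\le\alpha$ and, for all $i$ and all $z^0,\ldots,z^{M-1}\in\mathcal P_i$,
\[
\sum_{k<M}g(z^k,\pi^k_{-i})\le0
\quad\Longrightarrow\quad
\frac1M\sum_{k<M}\bigl[J_i(z^k,\pi^k_{-i})-J_i(\pi^k)\bigr]\le\delta'.
\]
\end{definition}

We call a deviation \emph{admissible} if it satisfies the condition on the left. We write $\err_M$ for the least $\alpha\ge0$ such that $\Pi_M$ is an $(\alpha,\alpha)$-profile.

Fix a solver error $\delta\ge0$. A profile $\pi$ is an \emph{equilibrium at price} $\lambda\ge0$ if
\begin{equation}\label{eq:oracle}
J_i(z,\pi_{-i})-\lambda g(z,\pi_{-i})\le J_i(\pi)-\lambda g(\pi)+\delta
\qquad\text{for all $i$ and $z\in\mathcal P_i$}.
\end{equation}
The oracle returns such a profile at any requested price. Its selection may depend arbitrarily on the past.

\begin{definition}[Anchor]\label{def:anchor}
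An \emph{anchor} with price $L>0$ and slack $\sigma\ge0$ is an equilibrium $\pi_L$ at price $L$ with $g(\pi_L)\le-\sigma$.
\end{definition}

We distinguish three kinds of cost information. Costs are \emph{computed} if $C$ can be evaluated at the anchor and at any oracle answer. They are \emph{revealed} if $C(\pi^k)$ becomes known only when $\pi^k$ is executed. They are \emph{sampled} if execution yields only $\widehat C_k\in[0,1]$ with $\E[\widehat C_k\mid\mathcal F_k]=C(\pi^k)$, where $\mathcal F_k$ is the history up to and including the choice of $\pi^k$.

\section{Replayed Policy Sequences and Guarantees}\label{sec:method}

Our procedures are given an anchor. They call the oracle at most once at each price $\lambda\in[0,L)$ and store its answer $\pi_\lambda$. To \emph{play} $\lambda$ is to execute $\pi_\lambda$, so a run is described by prices $\lambda_k\in[0,L]$. Write $g(\lambda)=g(\pi_\lambda)$ and set
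\[
f(0)=[g(0)]_+,\qquad f(\lambda)=g(\lambda)\quad(\lambda>0).
\]
This convention ignores slack at price zero. It gives $f(0)\ge0\ge f(L)$, and $f$ takes values in $[-\varepsilon,1-\varepsilon]$.

Let $V\ge1$ be a nondecreasing function on the positive integers. A run is \emph{$V$-balanced up to $M$} if, for every $m\le M$,
\begin{equation}\label{eq:balanced}
\Bigl|\sum_{k<m}f(\lambda_k)\Bigr|\le V(m),\qquad
\min_{\ell\in[0,L]}\sum_{k<m}|\lambda_k-\ell|\le L\,V(m).
\end{equation}
When $\sigma>0$, we can \emph{pad} a run according to $V$. Before its $m$th epoch, we insert plays of the anchor until $\lceil V(m)/\sigma\rceil$ have been inserted in total. Their outcomes are ignored, but they count as epochs.

\begin{proposition}[Balance certificate]\label{prop:balance}
For every $\ell\ge0$, the sequence $\Pi_M$ is an $(\alpha,\delta')$-profile with
\begin{equation}\label{eq:certificate}
\alpha=\Bigl[\frac1M\sum_{k<M}f(\lambda_k)\Bigr]_+,\qquad
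\delta'=\delta+\frac1M\sum_{k<M}\bigl(|\lambda_k-\ell|-\ell f(\lambda_k)\bigr).
\end{equation}
If the run is $V$-balanced up to $M$, then $\Pi_M$ is a $(V(M)/M,\ \delta+2LV(M)/M)$-profile. If also $\sigma>0$, the first $M$ epochs of the padded run form a $(0,\ \delta+4LV(M)/(\sigma M))$-profile.
\end{proposition}
\noindent Appendix~\ref{app:balance} contains the proof.

To balance costs we keep a ledger $Q$, initially zero, with a ceiling $\omega\in[0,1]$. A \emph{ledger step} takes two prices $a\le b$ and two entries $\phi_a\ge0\ge\phi_b$ in $[-\varepsilon,1-\varepsilon]$. If $Q+\phi_a\le\omega$, it plays $a$ and adds $\phi_a$ to $Q$. Otherwise it plays $b$ and adds $\phi_b$. Algorithm~\ref{alg:exact} combines this step with bisection.

\begin{algorithm}[t]
\caption{Bisection with replay}\label{alg:exact}
\begin{algorithmic}[1]
\Require Anchor $\pi_L$; ceiling $\omega\in[0,1]$; warm-up length $p\ge0$
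\State $(a,b,Q)\gets(0,L,0)$; obtain $\pi_0$ from the oracle
\For{$k=-p,-p+1,\ldots$}
 \State \textbf{if} $k\ge0$, take a ledger step on $(a,b)$ with entries $f(a),f(b)$ \Comment{epoch $k$}
 \State $\lambda\gets(a+b)/2$; obtain $\pi_\lambda$ and compute $f(\lambda)$
 \State \textbf{if} $f(\lambda)>0$ \textbf{then} $a\gets\lambda$ \textbf{else} $b\gets\lambda$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Constrained Nash guarantee without dispersion]\label{thm:exact}
Suppose an anchor is given, possibly with zero slack.
\begin{enumerate}
\item[(a)] With computed costs, for every $M\ge1$ the first $M$ epochs of Algorithm~\ref{alg:exact} form an $(\alpha,\delta')$-profile with
\[
\alpha=\frac\omega M,\qquad \delta'=\delta+\frac{(1-\omega+2^{1-p})L}{M}.
\]
In particular, $\omega=p=0$ gives a $(0,\ \delta+3L/M)$-profile.
\item[(b)] With revealed costs, a variant gives a $(V(M)/M,\ \delta+2LV(M)/M)$-profile for every $M\ge1$, where $V(M)=3+2\log_2M$.
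\end{enumerate}
\end{theorem}
\noindent Appendix~\ref{app:exact} contains the proof.

Both tolerances are known before the run, and neither contains a dispersion or step-size term. Part (b) uses the same cost feedback as the earlier certificate.

Sampling makes bisection expensive. Resolving the sign of an excess of size $\xi$ takes about $\xi^{-2}$ epochs, all spent at a price that may later be abandoned. Leaving that excess unresolved costs about $\xi M$. The next theorem balances these losses. Later tests are run geometrically closer to the final price, so no factor of $\log M$ appears.

\begin{theorem}[Sampled costs with a known horizon]\label{thm:sampled}
Suppose an anchor is given and costs are sampled. Fix $M\ge1$ and $\beta\in(0,1)$, and put
\[
\xi=\bigl(\ln(4/\beta)/M\bigr)^{1/3}.
\]
There is a procedure, making at most $2+\frac13\log_2M$ oracle calls, whose $M$ epochs form a $(6\xi,\ \delta+12L\xi)$-profile with probability at least $1-\beta$. If $\sigma>0$, then with probability at least $1-\beta$ its padded version yields a $(0,\ \delta+24L\xi/\sigma)$-profile whose every prefix meets the budget.
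\end{theorem}
\noindent Appendix~\ref{app:sampled} specifies the procedure and contains the proof.

Restarting this procedure on doubling horizons does not remove the need to know $M$. Successive blocks may settle at distant prices, and a deviator can then trade budget between blocks. We instead let the price drift slowly through nested intervals on which the budget can be nearly balanced. To state the rate, define
\[
\Lambda(x)=1\quad(1\le x\le e),\qquad
\Lambda(x)=\ln x\cdot\Lambda(\ln x)\quad(x>e),\qquad \rho=1/\Lambda.
\]
Thus $\Lambda(M)=\ln M\,\ln\ln M\cdots$ is the product of the iterated logarithms of $M$ that exceed one.

\begin{theorem}[Sampled costs without a horizon]\label{thm:anytime}
There are an absolute constant $c$ and a horizon-free procedure with the following property. In any game with a given anchor and sampled costs, there is a random variable $Z\ge1$ with $\E Z\le c$ such that, simultaneously for all $M\ge1$, the sequence $\Pi_M$ is a
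\[
\bigl(Z\rho(M),\ \delta+2LZ\rho(M)\bigr)\text{-profile}.
\]
If $\sigma>0$ and $\beta\in(0,1)$, then with probability at least $1-\beta$ a padded version yields a $(0,\ \delta+4cL\rho(M)/(\sigma\beta))$-profile for all $M\ge1$.
\end{theorem}
\noindent Appendix~\ref{app:anytime} specifies the procedure and contains the proof.

In particular, a single infinite run is almost surely feasible in the limit, with limiting deviation gain at most $\delta$. It remains to say when an anchor is available.

\begin{proposition}[Availability of anchors]\label{prop:anchor}\leavevmode
\begin{enumerate}
\item[(a)] Suppose some player has reward range at most $R>0$ and can achieve $g\le-\sigma_0<0$ against any policies of the others. Then every equilibrium at $L=2(R+\delta)/\sigma_0$ is an anchor with slack $\sigma_0/2$.
\item[(b)] In the fishery~\eqref{eq:stock}, suppose each policy class contains abstention. Then joint abstention is an anchor with price $L=K(1-r)^{-H}$ and slack $\varepsilon$, even for $\delta=0$.
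\end{enumerate}
\end{proposition}
\noindent Appendix~\ref{app:anchor} contains the proof.

The hypothesis is also necessary for procedures of this kind. If a sequence of Lagrangian equilibria meets the budget on average, then one of its members meets the budget. That member is an anchor unless its price is zero, in which case repeating it already gives a $(0,\delta)$-profile.

The parameters $K=1000$, $r=0.3$, $H=60$ of \citet{tld2026} give $L\approx2\times10^{12}<2^{41}$. This price is large, but with computed costs a short warm-up removes it from the bound. For $p=42$ and $\omega=1$, Theorem~\ref{thm:exact} gives a $(1/M,\ \delta+1/M)$-profile for every $M$ and every budget $\varepsilon\in(0,1)$.

\section{Lower Bounds}\label{sec:lower}

The order $1/M$ in Theorem~\ref{thm:exact}(a) is optimal among procedures that execute oracle answers. Take one player with $x\in[0,1]$, $J=C=x$, and $\varepsilon=1/2$. An exact oracle may return $x=1$ at prices below one and $x=0$ otherwise. For odd $M$, the average of $x$ then differs from $1/2$ by at least $1/(2M)$, so $\err_M\ge1/(2M)$.

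For sampled costs we use one-step inspection games $\mathcal G_\theta$, $|\theta|\le1/2$, with budget $\varepsilon=1/2$. A harvester chooses $(x,w_1)$ and an inspector chooses $(y,w_2)$. Both policy classes are the deterministic actions in $[-1,1]\times[-2,2]$. With $\nu=\min\{|w_1-w_2|,2\}$, let
\begin{equation}\label{eq:game}
J_1=\frac{x(2+y)-4\nu}{8},\qquad
J_2=\frac{-xy-4\nu}{8},\qquad
C=\frac12+\frac{x-\nu+\theta}{8}.
\end{equation}
The sampled cost is Bernoulli with mean $C\in[1/16,11/16]$. Here $x$ is extraction, $y$ is leniency, and $\nu$ is a costly abatement level. Either player can set $\nu$ to any value in $[0,2]$, whatever the other does. Each can thus force $g\le-1/16$, so uniform unilateral Slater holds.

The parameter $\theta$ only shifts the cost by a constant. Hence the equilibria at each price do not depend on $\theta$, and we fix an exact oracle that does not depend on it either. The profile $(x,y,\nu)=(-1,1,0)$ is an anchor with $L=3$ and $\sigma=1/16$.

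\subsection{Both sampled-cost rates are optimal}

\begin{theorem}[Lower bounds for arbitrary procedures]\label{thm:lower}
Consider any randomized procedure that knows the family~\eqref{eq:game} but not $\theta$. It observes sampled costs, may execute arbitrary profiles, and may call the oracle without limit.
\begin{enumerate}
\item[(a)] For every $M$, even if the procedure knows $M$, there is a $\theta$ with
\[
\Pr\nolimits_\theta\bigl(\err_M\ge M^{-1/3}/432\bigr)\ge1/3.
\]
\item[(b)] If the procedure generates a single infinite sequence, then
\[
\limsup_{M\to\infty}\ \frac{1}{\rho(M)}\sup_{|\theta|\le1/2}\E_\theta\err_M\ \ge\ \frac{\ln2}{432}.
\]
\end{enumerate}
\end{theorem}
\noindent Appendix~\ref{app:lower} contains the proof.

At an accurate constrained equilibrium, the inspector must play near $\sgn\theta$ and must act almost identically in all epochs. When $|\theta|$ is small, many epochs pass before its sign can be learned. With a known horizon, these epochs can be treated as a fixed loss. Without one, every intermediate prefix must also be accurate, which limits how quickly the inspector's action can be corrected.

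\subsection{Price adjustment alone leaves a constant error}

\begin{proposition}[Need for replay]\label{prop:replay}\leavevmode
\begin{enumerate}
\item[(a)] Let $\eta=\eta_M\to0$ with $\eta M\to\infty$, and put $\theta=16/(\eta M)$. In $\mathcal G_\theta$, run the update $\lambda_{k+1}=[\lambda_k+\eta g(\pi^k)]_+$ from $\lambda_0=0$ with any exact oracle. Then $\liminf_M\err_M\ge1/16$.
\item[(b)] There is a game with an anchor such that, for every even $M$, some exact oracle forces $\err_M\ge1/64$ on every procedure that posts a price in each epoch and executes the oracle's fresh answer.
\end{enumerate}
\end{proposition}
\noindent Appendix~\ref{app:replay} contains the proof.

Part (a) shows that the dispersion term cannot simply be deleted from the earlier theorem. Part (b) covers every step-size schedule and every proportional--integral controller, even with exact costs.

\subsection{Scope and limits}

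Our results concern one shared budget and reset episodes. They assume the oracle and the ability to replay its answers, and they do not bound total harvest. Optimality refers to the dependence on $M$, uniformly over games; a particular game may allow faster convergence. We do not claim that the logarithm in Theorem~\ref{thm:exact}(b) is necessary. The constant in Theorem~\ref{thm:anytime} is extremely large, so that theorem settles an asymptotic question and does not give a practical schedule.

\section{Conclusion}

One feasible Lagrangian equilibrium is enough to turn an unconstrained solver into a method for average-epoch constrained Nash equilibrium. Replay removes price dispersion, and the best rate then depends on how costs are observed and on whether the horizon is known. The guarantees extend to the fishery, where no harvester can enforce the budget alone.

\paragraph{Reproducibility statement.} The paper reports no experiments. Every procedure is specified in Section~\ref{sec:method} or Appendix~\ref{app:proofs}.

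\paragraph{AI-use statement.} This manuscript, including its proofs, was prepared by an AI assistant.

\begin{thebibliography}{99}\small
\bibitem[Altman and Shwartz(2000)]{altman2000} E.~Altman and A.~Shwartz. Constrained Markov games: Nash equilibria. In \emph{Advances in Dynamic Games and Applications}. Birkh\"auser, 2000.
\bibitem[Beutler and Ross(1985)]{beutler1985} F.~J. Beutler and K.~W. Ross. Optimal policies for controlled Markov chains with a constraint. \emph{J. Math. Anal. Appl.}, 112:236--252, 1985.
\bibitem[Brattka et~al.(2019)]{brattka2019} V.~Brattka, S.~Le~Roux, J.~S. Miller, and A.~Pauly. Connected choice and the Brouwer fixed point theorem. \emph{J. Math. Log.}, 19, 2019. arXiv:1206.4809.
\bibitem[Cesa-Bianchi et~al.(2006)]{cesa2006} N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz. Regret minimization under partial monitoring. \emph{Math. Oper. Res.}, 31:562--580, 2006.
\bibitem[Das et~al.(2025)]{das2025} S.~Das, S.~Paternain, L.~F.~O. Chamon, and C.~Eksin. The Lagrangian method for solving constrained Markov games. Preprint, 2025.
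\bibitem[Ding et~al.(2023)]{ding2023} D.~Ding, X.~Wei, Z.~Yang, Z.~Wang, and M.~R. Jovanovi\'c. Provably efficient generalized Lagrangian policy optimization for safe multi-agent reinforcement learning. In \emph{L4DC}, 2023.
\bibitem[Elias(1975)]{elias1975} P.~Elias. Universal codeword sets and representations of the integers. \emph{IEEE Trans. Inform. Theory}, 21:194--203, 1975.
\bibitem[Jalota et~al.(2023)]{jalota2023} D.~Jalota, H.~Sun, and N.~Azizan. Online learning for equilibrium pricing in markets under incomplete information. arXiv:2303.11522, 2023.
\bibitem[Jordan et~al.(2024)]{jordan2024} P.~Jordan, A.~Barakat, and N.~He. Independent learning in constrained Markov potential games. In \emph{AISTATS}, 2024.
\bibitem[Jordan and Kamgarpour(2025)]{jordan2025} P.~Jordan and M.~Kamgarpour. Nash equilibria in games with playerwise concave coupling constraints: Existence and computation. arXiv:2509.14032, 2025.
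\bibitem[Karp and Kleinberg(2007)]{karp2007} R.~M. Karp and R.~Kleinberg. Noisy binary search and its applications. In \emph{SODA}, 2007.
\bibitem[Mannor et~al.(2009)]{mannor2009} S.~Mannor, J.~N. Tsitsiklis, and J.~Y. Yu. Online learning with sample path constraints. \emph{J. Mach. Learn. Res.}, 10:569--590, 2009.
\bibitem[Rosen(1965)]{rosen1965} J.~B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica}, 33:520--534, 1965.
\bibitem[Tsebelis(1989)]{tsebelis1989} G.~Tsebelis. The abuse of probability in political analysis: The Robinson Crusoe fallacy. \emph{Amer. Polit. Sci. Rev.}, 83:77--91, 1989.
\bibitem[Tupayachi et~al.(2026)]{tld2026} J.~Tupayachi, X.~Li, and S.~Das. Learning to harvest without collapse in a regenerative commons: A Lagrangian framework. arXiv:2609.36478, 2026.
\bibitem[Yu et~al.(2025)]{yu2025} Y.~Yu, M.~Banerjee, and Y.~Ritov. The root finding problem revisited: Beyond the Robbins--Monro procedure. arXiv:2508.17591, 2025.
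\end{thebibliography}

\appendix

\section{Relation to the price-dispersion certificate}\label{app:source}

Theorem~1 of \citet{tld2026} uses the oracle~\eqref{eq:oracle} and the update $\lambda_{k+1}=[\lambda_k+\eta g(\pi^k)]_+$. With $G=\max\{\varepsilon,1-\varepsilon\}$, it certifies an $(\alpha_M,\delta_M)$-profile, where
\[
\alpha_M=\Bigl[\frac{\lambda_M-\lambda_0}{\eta M}\Bigr]_+,\qquad
\delta_M=\delta+\frac{\eta G^2}{2}+\frac{\lambda_0^2}{2\eta M}
+G\inf_{\ell\ge0}\frac1M\sum_{k<M}|\lambda_k-\ell|.
\]

That theorem assumes no anchor, but our results apply whenever its feasibility statement is informative. Suppose $\varepsilon'=\varepsilon+\alpha_M<1$. Some iterate satisfies $C(\pi^k)\le\varepsilon'$. If $\lambda_k>0$, it is an anchor for budget $\varepsilon'$, and we apply Theorem~\ref{thm:exact}(a) at that budget. If $\lambda_k=0$, we repeat $\pi^k$. A deviation admissible for $\varepsilon$ is also admissible for $\varepsilon'$. With computed costs, we therefore obtain an $(\alpha_M,\ \delta+3\lambda_k/M')$-profile of every length $M'$ for the original budget.

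The sampled-cost performance guarantee of \citet{tld2026} concerns the cooperative problem. For $\lambda_0=0$ and $\eta=M^{-1/2}$, its errors beyond $\delta$ have order $M^{-1/2}$. Theorem~\ref{thm:lower}(a) shows that this order is unattainable in the game.

\section{Complete proofs}\label{app:proofs}

\subsection{Full proof of Proposition~\ref{prop:balance}}\label{app:balance}
\begin{proof}
The bound on the excess follows from $g\le f$. Fix a player and an admissible deviation, and write $g'_k=g(z^k,\pi^k_{-i})$ and $f_k=f(\lambda_k)$. Since $\lambda g(\lambda)=\lambda f(\lambda)$ at every price, \eqref{eq:oracle} bounds the gain in epoch $k$ by
\[
\delta+\lambda_k(g'_k-f_k)\le\delta+\ell(g'_k-f_k)+|\lambda_k-\ell|.
\]
The inequality uses $g'_k,f_k\in[-\varepsilon,1-\varepsilon]$. Averaging and using $\ell\sum_kg'_k\le0$ proves~\eqref{eq:certificate}. For a balanced run, take the minimizer $\ell\le L$ in~\eqref{eq:balanced}.

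Now suppose that the first $M$ epochs of the padded run consist of $m$ original epochs and $m'$ inserted ones. Since $m'\ge1$, we have $m+1\le M$ and
\[
m'\le\lceil V(m+1)/\sigma\rceil\le2V(M)/\sigma.
\]
If $m\ge1$, then $m'\sigma\ge V(m)$, so the sum of $f$ over all $M$ epochs is nonpositive. This also holds if $m=0$. Choose the minimizer $\ell$ for the $m$ original epochs, or $\ell=L$ if there are none. The original epochs contribute at most $2LV(M)$ to the second sum in~\eqref{eq:certificate}. Each inserted epoch contributes $L-\ell-\ell f(L)\le L$. As $\sigma<1$, the total is at most $4LV(M)/\sigma$.
\end{proof}

\subsection{A ledger lemma and the full proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{lemma}[Bounded ledger]\label{lem:ledger}
After any sequence of ledger steps, $\omega-1\le Q\le\omega$. In particular, the entries added during consecutive ledger steps sum to at most one in absolute value.
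\end{lemma}
\begin{proof}
The bounds hold initially. Adding $\phi_a$ does not decrease $Q$, and is done only if the result is at most $\omega$. Adding $\phi_b$ does not increase $Q$. It is done only if $Q+\phi_a>\omega$, and then $Q+\phi_b>\omega-(\phi_a-\phi_b)\ge\omega-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) Bisection preserves $f(a)\ge0\ge f(b)$, so every ledger step is well defined. The intervals $[a,b]$ are nested and have a common point $\ell\in[0,L]$. The interval used in epoch $k$ has length $L2^{-p-k}$. Together with Lemma~\ref{lem:ledger}, this gives
\[
\sum_{k<M}|\lambda_k-\ell|\le2^{1-p}L,\qquad
\omega-1\le\sum_{k<M}f(\lambda_k)\le\omega.
\]
Substitution in~\eqref{eq:certificate} proves the claim.

(b) Play $0$ in epoch $0$ and $L$ in epoch $1$. In each epoch $2^j$, $j\ge1$, play the current midpoint and use its revealed cost to bisect. Call all these epochs probes; they are not entered in the ledger. In every other epoch, take a ledger step on $(a,b)$ with $\omega=0$ and the known entries $f(a),f(b)$.

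There are at most $2+\log_2m$ probes among the first $m$ epochs, so $|\sum_{k<m}f(\lambda_k)|\le3+\log_2m$. Let $\ell$ be the common point of the intervals. Each probe contributes at most $L$ to $\sum_k|\lambda_k-\ell|$. Each block $2^j<k<2^{j+1}$ also contributes at most $L$, because its interval has length $L2^{-j}$. At most $\log_2m$ such blocks meet the first $m$ epochs. The run is therefore balanced with $V(m)=3+2\log_2m$, and Proposition~\ref{prop:balance} applies.
\end{proof}

\subsection{Full proof of Theorem~\ref{thm:sampled}}\label{app:sampled}
\begin{proof}
Put $u=\ln(4/\beta)>1$ and $W=\xi M=u/\xi^2$. By Proposition~\ref{prop:balance}, it suffices to produce a run that is balanced up to $M$ with the constant function $V=6W$, with probability at least $1-\beta$. If $\xi>1/2$, then $6W>M$ and playing the anchor throughout suffices. Assume from now on that $\xi\le1/2$, so $W\ge4$.

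\emph{The procedure.} Set
\[
d=\lceil\log_2(1/\xi)\rceil,\qquad h_j=\frac{ju}{4\xi},\qquad N_j=\lceil jW\rceil.
\]
Start from $[a,b]=[0,L]$. For $j=1,\ldots,d$, test the midpoint $\lambda$ as follows. Play it repeatedly, and let $S_t$ be the sum of its first $t$ sampled excesses $\widehat C-\varepsilon$. Stop when $|S_t|\ge h_j$ or $t=N_j$. If $S_t\ge h_j$, set $a=\lambda$. If $S_t\le-h_j$, set $b=\lambda$. Otherwise set $a=b=\lambda$ and skip the remaining tests.

Next play $a$ for $N_1$ epochs and $b$ for $N_1$ epochs, obtaining mean sampled excesses $\hat g_a$ and $\hat g_b$. Thereafter take ledger steps on $(a,b)$ with
\[
\omega=0,\qquad \phi_a=\max\{\hat g_a,0\},\qquad \phi_b=\min\{\hat g_b,0\}.
\]
This uses at most $d+1\le2+\frac13\log_2M$ oracle calls. For the analysis, let the procedure continue beyond epoch $M$.

\emph{A good event.} Consider the event that
\begin{equation}\label{eq:good}
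|S_t-tg(\lambda)|<h_j+t\xi/2
\end{equation}
at every time $t$ of every test $j$, and that both estimates $\hat g_a,\hat g_b$ have error at most $\xi$. Apply Lemma~\ref{lem:crossing} conditionally at the start of each block of plays. Since $e^{-u}\le1/4$, the event fails with probability at most
\[
2\sum_{j\ge1}e^{-ju}+4e^{-2u}\le\frac83e^{-u}+e^{-u}\le\beta.
\]
We work on this event.

If $S_t\ge h_j$, then~\eqref{eq:good} gives $g(\lambda)>-\xi/2$. If $S_t\le-h_j$, it gives $g(\lambda)<\xi/2$. If neither threshold is reached, it gives $|g(\lambda)|<2h_j/N_j+\xi/2\le\xi$. Hence the final endpoints satisfy $g(b)\le\xi$, and either $a=0$ or $g(a)\ge-\xi$. Also $b>0$. Thus $f(a)$ is within $\xi$ of $\max\{g(a),0\}$, and $f(b)$ is within $\xi$ of $\min\{g(b),0\}$. It follows that
\begin{equation}\label{eq:entries}
|\phi_a-f(a)|\le2\xi,\qquad|\phi_b-f(b)|\le2\xi.
\end{equation}

\emph{The excess.} Fix $m\le M$. Throughout test $j$ we have $|S_t|\le h_j+1$. By~\eqref{eq:good}, its first $t$ epochs therefore contribute at most $2h_j+1+t\xi/2$ to $|\sum_kf(\lambda_k)|$. The inequalities $d\le2^{d-1}$, $d(d+1)\le3\cdot2^{d-1}$, and $2^{d-1}<1/\xi$ give
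\[
\sum_{j\le d}(2h_j+1)=\frac{u\,d(d+1)}{4\xi}+d\le\frac{3u}{4\xi^2}+\frac1\xi\le\frac54W.
\]
The estimation epochs contribute at most $2N_1\le\frac52W$. By Lemma~\ref{lem:ledger} and~\eqref{eq:entries}, the ledger steps contribute at most $1\le W/4$, plus $2\xi$ per step. The per-epoch terms $\xi/2$ and $2\xi$ together sum to at most $2\xi M=2W$. Adding these bounds gives $|\sum_{k<m}f(\lambda_k)|\le6W$.

\emph{The prices.} Let $\ell$ be the final value of $a$. The price in test $j$ is within $L2^{-j}$ of $\ell$. All prices played after the tests are within $L2^{-d}\le L\xi$ of $\ell$. Therefore
\[
\sum_{k<m}|\lambda_k-\ell|\le L\sum_{j\ge1}(jW+1)2^{-j}+L\xi M=L(3W+1)\le6LW.
\]
Both conditions in~\eqref{eq:balanced} hold.
\end{proof}

\subsection{A time-scale lemma and the full proof of Theorem~\ref{thm:anytime}}\label{app:anytime}

For $x\ge1$ put $s(x)=\int_1^x\rho(t)\,dt/t$.

\begin{lemma}[Iterated-logarithm scale]\label{lem:scale}\leavevmode
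\begin{enumerate}
\item[(i)] $\Lambda$ is continuous and nondecreasing, and $\ln x\le\Lambda(x)\le(\ln x)^2$ for $x\ge e$.
\item[(ii)] $x\rho(x)$ is nondecreasing, and $\sqrt m+\sum_{k=1}^m\rho(k)\le c_0\,m\rho(m)$ for an absolute constant $c_0$.
\item[(iii)] $s(e^x)=s(x)+1$ for $x\ge1$.
\item[(iv)] The times $T_j=s^{-1}(j/3)$, $j\ge0$, satisfy $T_{j+3}=e^{T_j}$ and $\ln T_{j+1}/\ln T_j\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows by induction over the intervals with endpoints $1,e,e^e,\ldots$. For the upper bound, the induction also gives $\Lambda(x)\le x$, because $(\ln x)^2\le x$ for $x\ge1$.

Away from these endpoints, let $\kappa(x)=x\Lambda'(x)/\Lambda(x)$. Then $\kappa=0$ on $(1,e)$, and $\kappa(x)=(1+\kappa(\ln x))/\ln x$ for $x>e$. Thus $\kappa=1/\ln x\le1$ on $(e,e^e)$, and by induction $\kappa\le2/\ln x<1$ beyond $e^e$. Consequently $(x\rho)'=(1-\kappa)\rho$ is nonnegative, and is at least $\rho/2$ for $x\ge e^4$. This gives
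\[
\sum_{k=1}^m\rho(k)\le1+\int_1^m\rho(t)\,dt\le e^4+2m\rho(m).
\]
Since $m\rho(m)\ge1$, and $\Lambda(m)=O(\sqrt m)$ by (i), part (ii) follows.

For (iii), note that $s(e)=1$, and substitute $v=\ln t$ in $\int_e^{e^x}dt/(t\ln t\,\Lambda(\ln t))$. In particular $s$ is strictly increasing and unbounded, so the $T_j$ are well defined and $T_{j+3}=e^{T_j}$. Finally, $1/3=s(T_{j+1})-s(T_j)\le\rho(T_j)\ln T_{j+1}$. For large $j$ this gives $\ln T_{j+1}/\ln T_j\ge\Lambda(\ln T_j)/3\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anytime}]
By Lemma~\ref{lem:scale}(iv), there is an absolute constant $j_0\ge1$ such that $T_{j-1}\ge4$ and $T_j\ge T_{j-1}^{22}$ for all $j\ge j_0$. For these $j$, let $\xi_j$ be the largest integer power of two that is at most $T_{j-1}^{-2}$. Then $\xi_{j+1}\le\xi_j/3$, and the grids $\Gamma_j=\{0,L\xi_j,2L\xi_j,\ldots,L\}$ are nested. \emph{Stage $j$} consists of the epochs $k$ with $T_j\le k<T_{j+1}$.

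\emph{Surveys.} Each stage $j\ge j_0$ opens with a survey. It plays every $\lambda\in\Gamma_j$ exactly $\xi_j^{-3}$ times and records the mean sampled excess $\hat g_j(\lambda)$. Its length is at most
\begin{equation}\label{eq:survey}
2\xi_j^{-4}\le32\,T_{j-1}^8\le\sqrt{T_j},
\end{equation}
so it fits inside the stage.

The survey labels $0$ as positive and $L$ as negative. Any other grid point is labeled positive if $\hat g_j>2\xi_j$, negative if $\hat g_j<-2\xi_j$, and neutral otherwise. A \emph{corridor} is an interval with a positive left endpoint, a negative right endpoint, and only neutral grid points between them. Every interval with a positive left endpoint and a negative right endpoint contains a corridor: take its first negative point and the last positive point before that.

Let $I_j=[a_j,b_j]$ be the leftmost corridor contained in $I_{j-1}$. If $j=j_0$ or there is none, take the leftmost corridor in $[0,L]$. Define entries on $I_j\cap\Gamma_j$ by
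\[
\phi_j(a_j)=\max\{\hat g_j(a_j),0\},\qquad
\phi_j(b_j)=\min\{\hat g_j(b_j),0\},\qquad
\phi_j=0\ \text{elsewhere}.
\]

\emph{Play between surveys.} For $j>j_0$ and real $t\in[T_j,T_{j+1}]$, define the reference price
\[
\ell(t)=a_{j-1}+\bigl(3s(t)-j\bigr)(a_j-a_{j-1}).
\]
It is known once survey $j$ ends, and it moves from $a_{j-1}$ to $a_j$. It is continuous across stages, with $|\ell'(t)|\le3L\rho(t)/t$ inside each stage.

Consider a nonsurvey epoch $k$ of a stage $j>j_0$. If $\ell(k)\in I_{j-1}$, choose adjacent points $a<b$ of $I_{j-1}\cap\Gamma_{j-1}$ with $\ell(k)\in[a,b]$. Take a ledger step on them with $\omega=0$ and entries $\phi_{j-1}(a)\ge0\ge\phi_{j-1}(b)$. One ledger is used for the whole run. In all epochs not yet specified, play the anchor.

\emph{Accuracy.} Call survey $j$ accurate if $|\hat g_j-g|\le\xi_j$ on $\Gamma_j$. By Lemma~\ref{lem:crossing}, it is inaccurate with probability at most
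\[
2(1+\xi_j^{-1})e^{-2/\xi_j}\le2e^{-1/\xi_j}\le2e^{-2T_{j-1}}=2T_{j+2}^{-2}.
\]
These bounds are summable. Almost surely, there is thus a least $j_1\ge j_0$ such that all surveys from $j_1$ on are accurate. Put $\tau=T_{j_1+1}$. If $j_1>j_0$, then survey $j_1-1$ is inaccurate. Hence
\begin{equation}\label{eq:tau}
\E\tau\le T_{j_0+1}+\sum_{j\ge j_0}T_{j+2}\cdot2T_{j+2}^{-2},
\end{equation}
and the right side is a finite absolute constant.

An accurate survey $j$ satisfies
\begin{equation}\label{eq:corridor}
|\phi_j-f|\le3\xi_j\quad\text{on }I_j\cap\Gamma_j.
\end{equation}
Indeed, a neutral point has $|f|\le3\xi_j$. At the left endpoint, either $a_j=0$ or $g(a_j)>0$, so $f(a_j)=\max\{g(a_j),0\}$. At the right endpoint, $f(b_j)=g(b_j)\le0$. The error at each endpoint is therefore at most $\xi_j$.

Now let $j>j_1$. If $a_{j-1}>0$, then $g(a_{j-1})>\xi_{j-1}\ge3\xi_j$. Survey $j$ replays the same stored profile, so it again labels $a_{j-1}$ positive. This is also true if $a_{j-1}=0$. Likewise $b_{j-1}$ is again negative. Hence $I_j\subseteq I_{j-1}$, and $\ell(t)\in I_{j-1}$ throughout stage $j$.

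\emph{Balance.} Call epoch $k$ regular if $k\ge\tau$ and it belongs to no survey. By the preceding paragraph, the regular epochs are consecutive ledger steps. For a regular epoch $k$ of stage $j$, Lemma~\ref{lem:scale} gives
\[
\xi_{j-1}\le T_{j-2}^{-2}=(\ln T_{j+1})^{-2}\le\rho(T_{j+1})\le\rho(k).
\]
Thus $|\lambda_k-\ell(k)|\le L\rho(k)$, and by~\eqref{eq:corridor} the entry added in epoch $k$ is within $3\rho(k)$ of $f(\lambda_k)$.

By~\eqref{eq:survey} and $T_j\ge4T_{j-1}$, at most $\tau+1+2\sqrt m$ of the first $m$ epochs are not regular. Write $P_m=\sum_{k=1}^m\rho(k)$. Lemma~\ref{lem:ledger} gives
\[
\Bigl|\sum_{k<m}f(\lambda_k)\Bigr|\le\tau+2+2\sqrt m+3P_m.
\]
If $m\ge\tau$, the speed bound on $\ell$ gives
\[
\sum_{\substack{k<m\\k\text{ regular}}}|\ell(k)-\ell(m)|
\le3L\sum_{k=1}^{m-1}\int_k^m\frac{\rho(t)}t\,dt
\le3L\int_1^m\rho(t)\,dt\le3LP_m.
\]
Consequently $\sum_{k<m}|\lambda_k-\ell(m)|\le L(\tau+1+2\sqrt m+4P_m)$. If $m<\tau$, the same bound holds with any reference price in $[0,L]$.

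By Lemma~\ref{lem:scale}(ii), the run is balanced at all horizons with $V(m)=Zm\rho(m)$, where $Z=\tau+2+4c_0$. Inequality~\eqref{eq:tau} bounds $\E Z$ by an absolute constant $c$, and Proposition~\ref{prop:balance} proves the first claim. For the second, pad according to $V(m)=(c/\beta)m\rho(m)$. Markov's inequality gives $Z\le c/\beta$ with probability at least $1-\beta$, and Proposition~\ref{prop:balance} applies again.
\end{proof}

\subsection{A rigidity lemma and the full proof of Theorem~\ref{thm:lower}}\label{app:lower}

For a sequence of profiles in $\mathcal G_\theta$, write $\bar y_N=N^{-1}\sum_{k<N}y_k$.

\begin{lemma}[Rigidity of the inspector]\label{lem:rigid}
Every sequence in $\mathcal G_\theta$ satisfies, for $1\le N\le M$,
\[
|\theta|\,|\sgn\theta-\bar y_M|+\frac N{2M}\,|\bar y_N-\bar y_M|\le72\err_M.
\]
\end{lemma}
\begin{proof}
Let $E=8\err_M$, and let $\av{\cdot}$ denote the average over $k<M$. The feasibility condition reads
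\begin{equation}\label{eq:lb-feasible}
\av x+\theta\le\av\nu+E.
\end{equation}
The inspector can deviate to $y'_k=-\sgn x_k$ with the constant abatement $\nu'=[\av x+\theta]_+\le3/2$. This is admissible, so
\[
\av{|x|}-4\nu'\le-\av{xy}-4\av\nu+E.
\]
By~\eqref{eq:lb-feasible}, $\nu'\le\av\nu+E$. Therefore
\begin{equation}\label{eq:lb-inspector}
\av{xy}\le-|\av x|+5E.
\end{equation}

Let $\zeta_k\in[-1,1]$ have average zero. The harvester can deviate to $x'_k=-\theta+\zeta_k/2\in[-1,1]$ with zero abatement, and this is admissible. Put $\psi(t)=2t-|t|$. The deviation inequality and~\eqref{eq:lb-inspector} give
\[
-2\theta-\theta\bar y_M+\tfrac12\av{\zeta y}
\le2\av x+\av{xy}-4\av\nu+E
\le\psi(\av x)-4\av\nu+6E.
\]
The function $\psi$ is increasing and $3$-Lipschitz, so~\eqref{eq:lb-feasible} implies $\psi(\av x)\le-2\theta-|\theta|+3\av\nu+3E$. Since $\av\nu\ge0$, we obtain
\[
|\theta|-\theta\bar y_M+\tfrac12\av{\zeta y}\le9E.
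\]
The first two terms equal $|\theta|\,|\sgn\theta-\bar y_M|$. The choice $\zeta_k=\pm(\mathbf1\{k<N\}-N/M)$ gives $\av{\zeta y}=\pm(N/M)(\bar y_N-\bar y_M)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $N\ge1$ put $\vartheta=1/(4\sqrt N)$. Let $P_+$ and $P_-$ be the laws of the first $N$ epochs under $\theta=\vartheta$ and $\theta=-\vartheta$. Given the history and the chosen profile, only the law of the sampled cost depends on $\theta$. Its two possible means lie in $[1/16,11/16]$ and differ by $\vartheta/4$. By the facts in Appendix~\ref{app:tools},
\begin{equation}\label{eq:tv}
\operatorname{KL}(P_+\|P_-)\le N\,\frac{\vartheta^2/16}{15/256}=\frac1{15},\qquad
\operatorname{TV}(P_+,P_-)\le\frac1{\sqrt{30}}<\frac13.
\end{equation}

(a) Take $N=\lceil M^{2/3}\rceil\le\min\{M,2M^{2/3}\}$. Both $\vartheta$ and $N/(2M)$ are at least $M^{-1/3}/6$. For $\theta=\pm\vartheta$, Lemma~\ref{lem:rigid} and the triangle inequality give
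\[
\err_M\ge\frac{M^{-1/3}}{432}\,|\sgn\theta-\bar y_N|.
\]
By~\eqref{eq:tv}, $P_+(\bar y_N\le0)+P_-(\bar y_N>0)\ge2/3$. For one of the two signs, $|\sgn\theta-\bar y_N|\ge1$ therefore holds with probability at least $1/3$.

(b) Suppose that $\sup_\theta\E_\theta\err_M\le A\rho(M)$ for all $M\ge M_*$. Fix $N\ge\max\{M_*,6\}$. Since $\bar y_N\in[-1,1]$, inequality~\eqref{eq:tv} gives
\[
\E_+(1-\bar y_N)+\E_-(1+\bar y_N)\ge4/3.
\]
Choose $\theta=\pm\vartheta$ with $\E_\theta|\sgn\theta-\bar y_N|\ge2/3$.

Let $M_j=2^jN$ for $0\le j\le N$. Apply Lemma~\ref{lem:rigid} to each pair $(M_{j-1},M_j)$. On every realization,
\begin{align*}
|\sgn\theta-\bar y_N|
&\le|\sgn\theta-\bar y_{M_N}|+\sum_{j=1}^N|\bar y_{M_j}-\bar y_{M_{j-1}}|\\
&\le288\Bigl(\sqrt N\err_{M_N}+\sum_{j=1}^N\err_{M_j}\Bigr).
\end{align*}
Lemma~\ref{lem:scale}(i) gives $\rho(M_N)\le1/(N\ln2)$. Since $N\ge6$, we also have $M_N\le e^N$. Monotonicity of $\rho$ and Lemma~\ref{lem:scale}(iii) then give
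\[
\ln2\sum_{j=1}^N\rho(M_j)\le s(M_N)-s(N)\le s(e^N)-s(N)=1.
\]
Taking expectations yields $2/3\le288A(1+N^{-1/2})/\ln2$. Letting $N\to\infty$ proves $A\ge\ln2/432$.
\end{proof}

\subsection{Full proof of Proposition~\ref{prop:replay}}\label{app:replay}
\begin{proof}
(a) Take $M$ large enough that $\theta\le1/2$. After multiplying by eight and dropping terms that a player cannot affect, the priced payoffs are
\[
x(2+y-\lambda)-(4-\lambda)\nu\qquad\text{and}\qquad-xy-(4-\lambda)\nu.
\]
For $\lambda<4$, every exact equilibrium has $\nu=0$. For $\lambda<1$ it has $x=1$. For $\lambda<3$ it has $x\ge0$, since $x<0$ forces $y=1$ and then $x=1$. Similarly, for $\lambda>1$ it has $x\le0$. Hence for $1<\lambda<3$ it has $x=0$, which requires $y=\lambda-2$.

The price thus rises by at least $\eta/8$ per epoch while below one, and it also rises when equal to one. Within $8/\eta+2=o(M)$ epochs it enters $(1,1+\eta]$. It then rises by $\eta\theta/8=2/M$ per epoch while below three, which takes at least $(1-\eta/2)M$ epochs. Outside $o(M)$ of the first $M$ epochs, we therefore have $x_k=\nu_k=0$ and $y_k=2k/M-1+o(1)$, uniformly in $k$. The harvester's average reward is $o(1)$.

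Let the harvester deviate to zero abatement, with $x'_k=-1$ for $k<(1+\theta)M/2$ and $x'_k=1$ afterwards. The average of $x'$ is at most $-\theta$, so the deviation is admissible. That average tends to zero, and the deviation's average reward tends to $\frac18\int_0^1|2t-1|\,dt=\frac1{16}$.

(b) Let player 1 choose $x\in[-1,1]$ and player 2 choose $y\in[-1,1]$. Set $J_1=x(2+y)/8$, $J_2=0$, $\varepsilon=1/2$, and $g=x/8$. For any $y$ and $\lambda$, the choice $x=\sgn(2+y-\lambda)$ gives an exact equilibrium. At $\lambda=4$ it gives an anchor.

The oracle answers with $y=0$ in the first $M/2$ epochs. Let $v$ be the average of $x$ over these epochs. In the remaining epochs it answers with a fixed $y^*\in\{-1,1\}$ such that $y^*v\ge0$. If $\bar x$ is the overall average of $x$, then $\bar x\le8\err_M$, and player 1 earns
\[
\tfrac18\bigl[2\bar x+\tfrac12y^*(2\bar x-v)\bigr]\le\tfrac38[\bar x]_+\le3\err_M.
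\]
Playing $-y^*$ in the first half and $y^*$ in the second is admissible and earns $1/16$. Hence $1/16-3\err_M\le\err_M$.
\end{proof}

\section{Anchors and the Gordon--Schaefer environment}\label{app:anchor}

\begin{proof}[Proof of Proposition~\ref{prop:anchor}]
(a) Apply~\eqref{eq:oracle} at price $L$ to the player's strictly feasible response. This gives $Lg(\pi)\le R+\delta-L\sigma_0=-L\sigma_0/2$.

(b) Let $D_t=1-B_t/K$ and $v_t=B'_t/K$. Equation~\eqref{eq:stock} factors as
\[
D_{t+1}=(1-v_t)(1-rv_t).
\]
By induction, $D_t$ and $v_t$ stay in $[0,1]$. Since $1-v_t=D_t+Y_t/K$, it follows that
\[
D_{t+1}\ge(1-r)(D_t+Y_t/K).
\]
Starting from $D_0=0$, we obtain on every trajectory
\[
D_H\ge\frac1K\sum_{t<H}(1-r)^{H-t}Y_t\ge\frac1L\sum_{t<H}Y_t.
\]
A player's discounted catch is at most the total catch. Taking expectations gives $J_i(\pi)-LC(\pi)\le0$ for every profile $\pi$. Joint abstention has $J_i=C=0$, so it maximizes every player's priced payoff at price $L$. Its excess is $-\varepsilon$.
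\end{proof}

\section{Standard probability tools}\label{app:tools}

\begin{lemma}[Line-crossing inequality]\label{lem:crossing}
Let $X_t$ be a martingale with $X_0=0$. Suppose each increment lies, conditionally on the past, in an interval of length one. For $h,\xi>0$ and $N\ge1$,
\[
\Pr\bigl(\exists t:\ |X_t|\ge h+t\xi/2\bigr)\le2e^{-4h\xi},\qquad
\Pr\bigl(|X_N|\ge N\xi\bigr)\le2e^{-2N\xi^2}.
\]
\end{lemma}
\begin{proof}
By Hoeffding's lemma, the two processes $\exp(\pm4\xi X_t-2\xi^2t)$ are nonnegative supermartingales starting at one. Ville's maximal inequality gives the first bound. Taking $h=N\xi/2$ and $t=N$ gives the second.
\end{proof}

We apply the lemma to the sums of $\widehat C_k-C(\pi^k)$ within one block of plays, with the increments set to zero after the block ends.

The lower bounds use three further textbook facts. By the chain rule, the relative entropy between two laws of an adaptive experiment is the sum of the expected conditional relative entropies of its observations. Bernoulli laws satisfy $\operatorname{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$. Pinsker's inequality states that $\operatorname{TV}\le\sqrt{\operatorname{KL}/2}$.

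\end{document}
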